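# Counting Non-linearity in Attention: Polynomial-Size Padded Transformers with $L$ Blocks and Boundedly Many Heads Are Depth-$2L$ Majority Circuits

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Transformers have position-wise non-linearity in their feed-forward layers and contextual non-linearity in their attention patterns. We determine how much depth the second kind is worth. Our models have constant depth and no layer normalization, and their widths, weights and number of appended bias tokens are polynomially bounded. Over a finite vocabulary and with boundedly many heads, we prove that $L$-block softmax Transformers and ReLU networks with $2L-1$ hidden layers approximate each other uniformly with polynomial overhead. Non-uniform families of such Transformers therefore recognize, with margin, exactly the class $\mathsf{TC}^0_{2L}$ of depth-$2L$ majority circuits. If only $k$ attention layers after the first keep input-dependent patterns, the class is exactly $\mathsf{TC}^0_{L+1+k}$. With polynomially many heads it is exactly $(\mathsf{MAJ}\circ\mathsf{MAJ}\circ\mathsf{AND})^L$, and the inner $\mathsf{AND}$ levels disappear at quasi-polynomial size. On bounded real inputs, any $m$ attention or feed-forward sublayers are approximated by $m+2$ hidden ReLU layers, at polynomial cost for boundedly many heads and at quasi-polynomial cost in general.

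## 1 INTRODUCTION

The depth of a feed-forward network counts how many times a non-linearity is applied. For a Transformer the right count is unclear. One attention layer multiplies queries by keys, exponentiates, divides by a sum and multiplies by values. These steps might add up to several hidden layers, or they might add nothing to the feed-forward layers around them.

The paper *Exploring Non-linearity in Attention*, cited below as ENA, separates the position-wise non-linearity of feed-forward layers from the contextual non-linearity of input-dependent attention patterns. It shows that $L$ attention layers with a bias token can imitate $L$ hidden ReLU layers. It also shows that fixed patterns suffice to tell finitely many contexts apart. The first result has no converse there, and the second uses memorization, whose cost grows with the number of contexts. Two questions remain.

**How many feed-forward layers is one attention layer worth?** Known simulations spend many circuit levels on each attention layer, and known equivalences with $\mathsf{TC}^0$ take a union over all constant depths. Neither identifies the rate.

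**What is lost when the attention patterns are fixed?** A meaningful answer has to cover all exponentially many inputs with a model of polynomial size.

We answer both for constant-depth models without layer normalization, where size includes the magnitude of the weights and the number of bias tokens.

- With boundedly many heads and a finite vocabulary, every attention layer after the first is worth exactly one hidden ReLU layer (Theorem 4.1). The simulation goes both ways with polynomial overhead. It covers every ordering of attention and feed-forward sublayers that starts with a standard block and ends with a feed-forward layer.

- On bounded real inputs, we prove a converse to the simulation in ENA that loses at most two layers in total (Theorem 4.2). Its cost is polynomial for boundedly many heads and quasi-polynomial otherwise.

- We identify the languages recognized with margin by non-uniform $L$-block Transformers (Theorems 5.1 and 5.3), as listed below. For boundedly many heads and $L\ge2$, the patterns can be fixed at no cost in depth if and only if $\mathsf{TC}^0$ collapses to depth $L+1$.

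- As an application, we obtain unconditional size lower bounds for one full block: $2^{\Omega(N)}$ with boundedly many heads and $N^{\Omega(\log N)}$ with any number of heads (Theorem 6.1).

| Patterns in the $L$ blocks | Heads | Size | Exact class |
|---|---|---|---|
| all fixed | any | polynomial | $\mathsf{TC}^0_{L+1}$ |
| $k$ input-dependent after block 1 | bounded | polynomial | $\mathsf{TC}^0_{L+1+k}$ |
| all input-dependent | bounded | polynomial | $\mathsf{TC}^0_{2L}$ |
| all input-dependent | any | polynomial | $(\mathsf{MAJ}\circ\mathsf{MAJ}\circ\mathsf{AND})^L$ |
| all input-dependent | any | quasi-polynomial | quasi-polynomial $\mathsf{MAJ}^{2L}\circ\mathsf{AND}$ |

## 2 RELATED WORK

**Attention and Feed-Forward Layers.** Sukhbaatar et al. (2019) replace feed-forward layers by attention to persistent memory vectors. Huben & Morris (2023) implement a neuron by a head, and ENA extends this to deep networks. Tay et al. (2021) study input-independent patterns empirically. Arora et al. (2024) and Altabaa et al. (2026) separate standard attention from particular input-independent mixers. Those separations concern restricted models, whereas our fixed patterns are arbitrary and our widths are arbitrary polynomials.

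**Transformers and Circuits.** Merrill & Sabharwal (2023) simulate $L$ layers with $O(\log N)$-bit states in threshold depth $3+(9+2d_\oplus)L$, where $d_\oplus$ is the depth of a floating-point summation. Chiang (2025) strengthens the uniformity and precision. Li et al. (2024), Merrill & Sabharwal (2025), London & Kanade (2025) and Svete et al. (2026) show that wide or padded constant-depth Transformers capture $\mathsf{TC}^0$ or its uniform versions. These equivalences do not match individual depths. Depth-preserving correspondences with logics are known for hard attention and for fixed precision (Yang et al., 2024; 2025). Chen et al. (2025) show that lower bounds for encoders would imply circuit lower bounds. Kolaitis & Sengupta (2026) survey the area.

**Techniques.** Merging gates by a mixed-radix encoding is classical (Hajnal et al., 1993; Beigel, 1994). So is the depth-preserving comparison of analog networks with threshold circuits (Maass et al., 1991). Treating the softmax numerator and denominator separately is standard in communication arguments (Sanford et al., 2023), and quadratic scores are a familiar lookup device (Barceló et al., 2024). For many heads we use the Gumbel-max identity (see Maddison et al., 2014) and probabilistic polynomials (Aspnes et al., 1994), in the spirit of the majority-depth calculus of Maciel & Thérien (1998).

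## 3 PRELIMINARIES

### 3.1 Transformer

Let $\Sigma$ be a finite vocabulary. A word $w\in\Sigma^N$ is embedded as $X\in\mathbb R^{D\times T}$ with $T\ge N$. Column $i\le N$ is $e(w_i,i)$, for an arbitrary function $e$ of symbol and position. The other columns are fixed vectors, called *bias tokens* or padding. There are three kinds of sublayer:

$$
\begin{aligned}
\mathtt A:\quad &X\mapsto X+\sum_{h=1}^H W_O^{(h)}W_V^{(h)}X\,\sigma_S\big[(W_K^{(h)}X)^\top(W_Q^{(h)}X)+R^{(h)}\big],\\
\mathtt C:\quad &X\mapsto X+\sum_{h=1}^H W_O^{(h)}W_V^{(h)}XA^{(h)},\\
\mathtt F:\quad &X\mapsto X+W_2\,\sigma_R(W_1X+b_1\mathbf 1^\top)+b_2\mathbf 1^\top .
\end{aligned}
$$

Here $\sigma_S$ is the column-wise softmax and $\sigma_R$ is ReLU. A mask $R^{(h)}$ has entries in $\{0,-\infty\}$ and a zero in every column. The matrices $A^{(h)}$ are fixed patterns. Arithmetic is exact, and the output is a scalar affine function of the last column of the final state.

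The *type* of a Transformer lists its sublayers from first to last. A standard $L$-block Transformer has type $(\mathtt{AF})^L$. The *size* is at most $s\ge2$ if $|\Sigma|$, $T$, all dimensions, all numbers of heads and the absolute values of all finite parameters are at most $s$. Embeddings and fixed patterns count as parameters.

**Definition 3.1.** A type $\alpha$ is *admissible* if it starts with $\mathtt{AF}$ or $\mathtt{CF}$, ends with $\mathtt F$, and has no $\mathtt C$ directly after an $\mathtt A$. Its *non-linear depth* $d(\alpha)$ is the number of letters $\mathtt A$ and $\mathtt F$ after the first letter.

Thus $d((\mathtt{AF})^L)=2L-1$ and $d((\mathtt{CF})^L)=L$. A constant bound on the number of heads always refers to $\mathtt A$ layers only.

### 3.2 Feed-Forward Neural Networks

A ReLU network has fully connected hidden layers and an affine output. It reads the one-hot encoding of the whole word, or all coordinates of a real input. Its size is the maximum of its layer widths, including the input width, and the absolute values of its parameters.

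### 3.3 Threshold Circuits and Language Recognition

Write $[P]\in\{0,1\}$ for the truth value of $P$. A $\mathsf{MAJ}$ gate computes $[z\ge0]$, where $z$ is an affine combination of its inputs with integer coefficients. The size of a circuit is the number of gates and wires plus the sum of the absolute values of all coefficients. Circuits are layered, and expressions such as $\mathsf{MAJ}\circ\mathsf{AND}$ list their levels from the output down.

The class $\mathsf{TC}^0_d$ consists of the binary languages with polynomial-size $\mathsf{MAJ}^d$ circuits, and $\mathsf{TC}^0=\bigcup_d\mathsf{TC}^0_d$. A family of Transformers, one for each length, *recognizes* a binary language if its output is at least $1$ on members and at most $-1$ on non-members. All families are non-uniform. Quasi-polynomial means $2^{(\log N)^{O(1)}}$.

## 4 POSITION-WISE NON-LINEARITY

Our first theorem says that, up to polynomial changes in size, an admissible type matters only through its non-linear depth.

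**Theorem 4.1** (Exchange of attention and feed-forward layers). *Fix an admissible type $\alpha$ and an integer $H\ge1$. There is a constant $c$ such that the following hold for all $s\ge2$ and $0<\varepsilon<1$, with errors measured uniformly on $\Sigma^N$.*

*(a) Every Transformer of type $\alpha$ with size at most $s$ and at most $H$ heads is within $\varepsilon$ of a ReLU network with $d(\alpha)$ hidden layers and size at most $(s/\varepsilon)^c$.*

*(b) Every ReLU network with $d(\alpha)$ hidden layers and size at most $s$ is within $\varepsilon$ of a single-head, unmasked Transformer of type $\alpha$ and size at most $(s/\varepsilon)^c$. Its first pattern is uniform, and the keys and values of its later $\mathtt A$ layers do not depend on the input.*

The proof is in Appendix B. For (a), we never compute the output of an attention layer on its own. Multiplication costs no depth, because the product of two networks can be approximated by a wider network of the same depth. Exponentiation costs one layer. The division is postponed and merged into the next non-linearity. The denominator can range over exponentially many magnitudes, so we use a partition of unity over its scales, computed from the same sums as the denominator.

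For (b), one head has to compute a whole layer of gates, although softmax normalizes them together. We provide a bias token for each gate and each possible value of its input sum. Exactly one token per gate attains the top score. The normalizer is then nearly constant, and the gates do not interfere.

**Remark 4.1.** Part (a) also covers masked language modeling. The logit at the masked position is $\sum_i[w_i=\text{MASK}]\,f_i(w)$, where $f_i$ is an affine function of column $i$. The proof treats all columns, and by Lemma E.2 this sum needs no further depth.

For real inputs $X\in[-1,1]^{D_0\times N}$, let the embedding be any affine map into $\mathbb R^{D\times T}$. This includes the embedding used in ENA.

**Theorem 4.2** (Real inputs). *Fix $m$. Consider a Transformer of size at most $s$ with $m$ sublayers of kinds $\mathtt A$ and $\mathtt F$, in any order. For $0<\varepsilon<1$, it is uniformly within $\varepsilon$ on $[-1,1]^{D_0\times N}$ of a ReLU network with $m+2$ hidden layers and size $\exp(O_m(\log^3(s/\varepsilon)))$. With at most $H$ heads, size $(s/\varepsilon)^{O_{m,H}(1)}$ suffices. If the last sublayer is $\mathtt F$, then $m+1$ hidden layers suffice.*

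Appendix D of ENA asks whether fewer than $L$ attention layers can imitate a network of depth $L$. By Theorem 4.2, if $m$ attention layers of polynomial size can do so, then the network itself can be flattened to $m+2$ hidden layers at quasi-polynomial cost.

## 5 CONTEXTUAL NON-LINEARITY

We now count the effect of fixing patterns one layer at a time.

**Theorem 5.1** (Boundedly many heads). *Fix $L,H\ge1$ and a type made of $L$ blocks, each $\mathtt{AF}$ or $\mathtt{CF}$. Suppose exactly $k$ of the blocks $2,\dots,L$ are $\mathtt{AF}$. Polynomial-size Transformers of this type with at most $H$ heads recognize exactly $\mathsf{TC}^0_{L+1+k}$. In particular, standard $L$-block Transformers give $\mathsf{TC}^0_{2L}$, and fixed patterns give $\mathsf{TC}^0_{L+1}$.*

**Corollary 5.2.** *Consider the languages of polynomial-size standard $L$-block Transformers with boundedly many heads. At polynomial size:*

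1. *They are all recognized by $L$-block Transformers in which the input tokens interact only once, through a uniform average.*
2. *They are exactly the languages of $2L-1$ fixed-pattern blocks.*
3. *For $1\le L'<2L-1$, they are all recognized by $L'$ fixed-pattern blocks if and only if $\mathsf{TC}^0=\mathsf{TC}^0_{L'+1}$.*
4. *Adding one standard block enlarges the class if and only if $\mathsf{TC}^0\ne\mathsf{TC}^0_{2L}$.*

Two features of contextual non-linearity thus behave differently. Dot products between input tokens can be removed at the same depth. The dependence of the softmax on its query is worth one threshold level in every block after the first.

The exponent in Theorem 4.1 depends on $H$. The next theorem identifies what unboundedly many heads add.

**Theorem 5.3** (Any number of heads). *Fix $L\ge1$, and consider standard $L$-block Transformers whose number of heads is limited only by their size.*

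*(a) At polynomial size, they recognize exactly the languages of polynomial-size $(\mathsf{MAJ}\circ\mathsf{MAJ}\circ\mathsf{AND})^L$ circuits.*

*(b) At quasi-polynomial size, they recognize exactly the languages of quasi-polynomial-size $\mathsf{MAJ}^{2L}\circ\mathsf{AND}$ circuits. This remains true with a single bias token.*

Appendix C contains the proofs for this section.

**Remark 5.1.** The upper bounds apply in particular without padding. Conversely, a bias token can be viewed as an input position whose symbol the embedding ignores. So even for unpadded single-head Transformers, the depth $2L$ cannot be lowered unless $\mathsf{TC}^0_{2L}=\mathsf{TC}^0_{2L-1}$.

## 6 ONE BLOCK VERSUS TWO

As an application, we transfer circuit lower bounds to Transformers. Let

$$
\mathrm{IP}(x,y)=\bigoplus_{i=1}^{N/2}x_iy_i,\qquad 
\mathrm{RW}(x)=\bigoplus_{i=1}^{n}\ \bigwedge_{j=1}^{\log_2 n}\ \bigoplus_{k=1}^{n}x_{ijk},
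$$

where $\mathrm{RW}$ has $N=n^2\log_2n$ inputs.

**Theorem 6.1.**

*(a) A one-block Transformer recognizing $\mathrm{IP}$ has size $2^{\Omega(N)}$ if it has boundedly many heads or fixed patterns. Polynomial size suffices with polynomially many input-dependent heads.*

*(b) A one-block Transformer recognizing $\mathrm{RW}$ has size $N^{\Omega(\log N)}$, whatever its number of heads.*

*(c) Two single-head blocks recognize each of these functions at polynomial size.*

The proof is in Appendix D. The one-layer bounds of Sanford et al. (2023) and Hsu (2026), proved under different assumptions, are polynomial in $N$.

Two single-head blocks already give all of $\mathsf{TC}^0_4$. This class contains the bits of the product of $N$ integers of $N$ bits each (Siu & Roychowdhury, 1994). Under the decisional Diffie–Hellman assumption it also contains pseudorandom functions (Krause & Lucks, 2001).

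## 7 CONCLUSION

For polynomial-size padded Transformers with boundedly many heads, each standard block after the first contributes exactly two threshold levels. One comes from the feed-forward layer, and the other from the input dependence of the attention pattern. Polynomially many heads add one $\mathsf{AND}$ level per block, and all but the first of these can be removed at quasi-polynomial cost.

**Limitation:** The results concern non-uniform expressivity, and the polynomials are large. They do not cover training, layer normalization or weights that are exponentially large relative to the size. We do not prove that the threshold depth hierarchy is strict, or decide whether the inner $\mathsf{AND}$ levels can be removed at polynomial cost.

# Appendix

## A NOTATION

Throughout, $s$ bounds the size of the model under study. Inputs range over a finite set $\Omega$ with $\log|\Omega|\le s^{O(1)}$. Circuits are built over a base class $\mathcal C_0$ of Boolean functions on $\Omega$ that contains the constants. Except in Appendix B.4, we take $\Omega=\Sigma^N$, and $\mathcal C_0$ consists of the tests $[w_j\in\Gamma]$ with $\Gamma\subseteq\Sigma$.

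For a circuit shape $\mathcal C$, a *$\mathcal C$-sum* is a real linear combination $\sum_gc_gg$ of circuits of that shape. Its size is the total size of the circuits plus $\sum_g|c_g|$. We write $f\in\operatorname{Lin}(\mathcal C)$ if, for every $0<\varepsilon<1$, some $\mathcal C$-sum of size $(s/\varepsilon)^{O(1)}$ is uniformly within $\varepsilon$ of $f$. Such an $f$ is bounded by $s^{O(1)}$. Put

$$\mathcal N_\ell=\operatorname{Lin}(\mathsf{MAJ}^\ell\circ\mathcal C_0).$$

A function $\Phi:\mathbb R^k\to\mathbb R$ is *tame* if $k=O(1)$ and, for all $R\ge1$, its magnitude and Lipschitz constant on $[-R,R]^k$ are at most $(sR)^{O(1)}$. Products and compositions of boundedly many tame functions are tame.

An *observable* of a state $X:\Omega\to\mathbb R^{D\times T}$ is a polynomial of degree at most two in the entries of at most two columns, with coefficients bounded by $s^{O(1)}$. Attention scores, coordinates of values and feed-forward pre-activations are observables.

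Each such statement is made about a whole collection of functions, such as all entries of all models of a given type, with one exponent for the collection. In each implication below, the exponent in the conclusion depends only on the constants in the hypothesis. Every proof chains boundedly many implications.

Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$. Its outputs are probability vectors, so all states and unmasked scores of a constant-depth Transformer are bounded by $s^{O(1)}$. Appendix E uses only the notation above.

## B PROOF OF SECTION 4

### B.1 Postponing the Normalization

Define two bounded Lipschitz functions on $\mathbb R$ by

$$
\rho(Z)=\begin{cases}\max\{0,1-|\ln Z|\},&Z>0,\\0,&Z\le0,\end{cases}
\qquad \kappa(Z)=\frac1{\max\{Z,1/3\}} .
$$

**Lemma B.1.** *Let $y=\sum_j\sigma_S(\xi)_jv_j$ for real scores $\xi_j$ and vectors $v_j$. Let $\lambda=\ln\sum_je^{\xi_j}$, and let $\Lambda\ge|\lambda|$ be an integer. For $t\in\mathbb Z$, put*

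$$
Z^t=\sum_j\min\{e^{\xi_j-t},3\},\qquad U^t=\sum_j\min\{e^{\xi_j-t},3\}\,v_j .
$$

*Then $\sum_{|t|\le\Lambda}\rho(Z^t)=1$, and $y=\kappa(Z^t)U^t$ whenever $\rho(Z^t)\ne0$.*

*Proof.* We claim that $\rho(Z^t)=\max\{0,1-|\lambda-t|\}$. If no term is clipped, then $Z^t=e^{\lambda-t}$ and the claim is immediate. If some term is clipped, then $Z^t$ and $e^{\lambda-t}$ are both at least $3>e$, so both sides vanish.

These hat functions sum to one on $[-\Lambda,\Lambda]$. If $\rho(Z^t)\neq0$, then no term is clipped and $Z^t>1/3$, so $\kappa(Z^t)U^t=y$. ∎

Say that a state $X$ has *level* $\ell$ if $\Phi(p_1,\dots,p_k)\in\mathcal N_\ell$ for every tame $\Phi$ and all observables $p_1,\dots,p_k$ of $X$.

**Lemma B.2.** *Let $\ell\ge1$.*

1. *If the entries of $X$ are in $\mathcal N_\ell$, then $X$ has level $\ell+1$, and the entries of $\mathtt C(X)$ are in $\mathcal N_\ell$.*
2. *If $X$ has level $\ell$, then the entries of $\mathtt F(X)$ are in $\mathcal N_\ell$.*
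3. *If $X$ has level $\ell$ and $H=O(1)$, then $\mathtt A(X)$ has level $\ell+1$.*

*Proof.* For (1), Lemma E.2(a,c) puts the observables of $X$ and the entries of $\mathtt C(X)$ in $\mathcal N_\ell$. Lemma E.2(b) then gives the level. For (2), each entry of $X$ and each hidden neuron is a tame function of one observable, and we apply Lemma E.2(a).

For (3), let $Y=\mathtt A(X)$, and fix a tame $\Phi$ and observables $p_1,\dots,p_k$ of $Y$. They involve a set $I$ of at most $2k$ columns. For each $(i,h)\in J=I\times\{1,\dots,H\}$, apply Lemma B.1 to the unmasked scores of query $i$ in head $h$, with values $v_j=W_O^{(h)}W_V^{(h)}x_j$. This gives $Z^t_{ih}$ and $U^t_{ih}$, and one integer $\Lambda=s^{O(1)}$ works for all inputs.

The map $(\xi,v)\mapsto\min\{e^{\xi-t},3\}v$ is tame, uniformly in $t$. Since $X$ has level $\ell$, the function $Z_{ih}^t$ and all entries of $U_{ih}^t$ and $x_i$ belong to $\mathcal N_\ell$.

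For $\tau\in\{-\Lambda,\dots,\Lambda\}^J$, write $Z^\tau_{ih}$ and $U^\tau_{ih}$ for these quantities at $t=\tau_{ih}$. Let $Y^\tau$ have columns

$$y_i^\tau=x_i+\sum_h\kappa(Z^\tau_{ih})U^\tau_{ih}\qquad(i\in I).$$

Lemma B.1 gives the exact identity

$$
\Phi\big(p_1(Y),\dots,p_k(Y)\big)=\sum_\tau\ \prod_{(i,h)\in J}\rho(Z^\tau_{ih})\cdot\Phi\big(p_1(Y^\tau),\dots,p_k(Y^\tau)\big).\tag{1}
$$

Expand $p_r(Y^\tau)=\sum_\mu\mu\cdot P^\tau_{r,\mu}$, where $\mu$ runs over the monomials of degree at most two in the $|J|$ scalars $\kappa(Z^\tau_{ih})$. There are $O(1)$ such monomials, however large $D$ is. Each $P^\tau_{r,\mu}$ is a polynomial of degree at most two in the entries of the $x_i$ and $U^\tau_{ih}$, with coefficients bounded by $s^{O(1)}$. By Lemma E.2(a,c), it belongs to $\mathcal N_\ell$.

Each summand of (1) is therefore a tame function of the $O(1)$ functions $Z^\tau_{ih},P^\tau_{r,\mu}\in\mathcal N_\ell$. It belongs to $\mathcal N_{\ell+1}$ by Lemma E.2(b). There are at most $(2\Lambda+1)^{2kH}=s^{O(1)}$ summands, so their sum is in $\mathcal N_{\ell+1}$ as well. ∎

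### B.2 Proof of Theorem 4.1(a)

**Step 1: After the first block, all entries are in $\mathcal N_1$.** The embedded entries are in $\mathcal N_0$. For a block $\mathtt{CF}$, the claim follows from Lemma E.2(a,b).

For a block $\mathtt{AF}$, regard each bias token as carrying a constant symbol. Fix a position $i$ and a symbol $a$, and freeze the querying token at $e(a,i)$. The score and value of key $j$ then depend only on $w_j$. Hence the sums $Z_h^{t,a}$ and the entries of $U_h^{t,a}$ from Lemma B.1 lie in $\mathcal N_0$.

Let $y_i$ be column $i$ after attention. For $\phi$ equal to $\sigma_R$ or the identity, and an affine form $u^\top y+b$ with coefficients at most $s$,

$$
\phi(u^\top y_i+b)=\sum_{a,\tau}[w_i=a]\prod_h\rho(Z_h^{\tau_h,a})\cdot\phi\Big(u^\top e(a,i)+b+\sum_h\kappa(Z_h^{\tau_h,a})\,u^\top U_h^{\tau_h,a}\Big).
$$

Each of the $s^{O(1)}$ summands is a tame function of $2H+1$ members of $\mathcal N_0$. So the hidden neurons and the residual entries lie in $\mathcal N_1$, and the claim follows.

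**Step 2: Induction over the remaining sublayers.** We claim that after a prefix $\alpha'$ of length at least two, the state has level $d(\alpha')+1$. If $\alpha'$ does not end in $\mathtt A$, we also claim that its entries are in $\mathcal N_{d(\alpha')}$.

Step 1 and Lemma B.2(1) give the base case. Appending $\mathtt A$ uses part (3) of that lemma. Appending $\mathtt F$ uses parts (2) and (1). Appending $\mathtt C$ uses part (1), which applies because the preceding letter is not $\mathtt A$.

Since $\alpha$ ends in $\mathtt F$, the output lies in $\mathcal N_{d(\alpha)}$. Lemma E.3 gives the ReLU network. ∎

### B.3 Proof of Theorem 4.1(b)

Let $d=d(\alpha)$. By Lemma E.3, it suffices to approximate a sum $f=\sum_{g\in G_d}c_gg$ over the top level of a circuit with $\mathsf{MAJ}$ levels $G_1,\dots,G_d$. Enlarge $s$ to bound its size. Write each gate as $g=[z_g\ge0]$, with $|z_g|\le B$ for an integer $B=O(s)$.

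**Step 1: What is stored.** For a pair $r=(g,g')\in G_\ell^2$, put $z_r=z_g+(2B+1)z_{g'}$. Every integer $a$ with $|a|\le B'=2B(B+1)$ is uniquely of the form $b+(2B+1)b'$ with integers $|b|,|b'|\le B$. Define $\psi(a)=[b\ge0][b'\ge0]$, so that $gg'=\psi(z_r)$.

Let $u^0$ be the one-hot encoding of $w$, and let $u^\ell=(\psi(z_r))_{r\in G_\ell^2}$. Since $gg=g$, the vector $u^\ell$ lists all gates of $G_\ell$ and all their pairwise products. Hence, for $r\in G_\ell^2$, the integer $z_r$ is affine in $u^{\ell-1}$. If $\ell\ge2$, so is $z_r^2$.

We append a bias token $(\ell,r,a)$ for every $2\le\ell\le d$, $r\in G_\ell^2$ and $|a|\le B'$, followed by one last token. Each token has three groups of coordinates:

- a one-hot code of its position;
- a one-hot code of $(j,w_j)$ if it is input token $j$, and zero otherwise;
- registers $0,\dots,d$, initially zero.

Only the registers are ever changed. The position coordinates sum to one, so affine functions of a token can be written as linear ones. We arrange for register $\ell$ of the last token to approximate $u^\ell$, and denote its $\ell_\infty$ error by $\eta_\ell$.

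**Step 2: The first sublayer.** Use the uniform pattern, with values that write $T$ times the code of $(j,w_j)$ into register $0$. This gives $\eta_0=0$. All later $\mathtt C$ layers get zero output matrices. The other $d$ sublayers fill registers $1,\dots,d$ in order, and the first of them is $\mathtt F$.

**Step 3: Filling register $\ell$ with $\mathtt F$.** Apply to each affine form $z_r$ the function

$$z\mapsto\sum_{|a|\le B'}\psi(a)\big(\sigma_R(z-a+1)-2\sigma_R(z-a)+\sigma_R(z-a-1)\big).$$

It interpolates $\psi$ and is $1$-Lipschitz. Thus $\eta_\ell\le s^{O(1)}\eta_{\ell-1}$.

**Step 4: Filling register $\ell\ge2$ with $\mathtt A$.** Let the keys be the position codes. The query matrix can then assign to each key any affine function of the querying token as its score. For $\beta\ge1$, give token $(\ell,r,a)$ the score

$$-\beta(z_r-a)^2=-\beta(z_r^2-2az_r+a^2),$$

written as an affine function of register $\ell-1$. Give every other token the score $-\beta$. Put $n=|G_\ell|^2$. The value of token $(\ell,r,a)$ writes $n\psi(a)$ into coordinate $r$ of register $\ell$, and all other values are zero.

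Suppose first that register $\ell-1$ is exact. The $n$ tokens $(\ell,r,z_r)$ have score zero, and all others have score at most $-\beta$. The attention weights are within $2Te^{-\beta}$ in $\ell_1$ of the uniform distribution on these $n$ tokens. That distribution produces exactly $u^\ell$.

An error $\eta_{\ell-1}$ changes each score by at most $s^{O(1)}\beta\eta_{\ell-1}$. So in both Steps 3 and 4, for some $K=s^{O(1)}$,

$$\eta_\ell\le K(\beta\eta_{\ell-1}+e^{-\beta}).\tag{2}$$

**Step 5: Readout.** By (2), $\eta_d\le(2K\beta)^de^{-\beta}$. Taking $\beta$ to be a sufficiently large constant multiple of $\log(s/\varepsilon)$ makes this at most $\varepsilon/(2s)$. We read $f$ linearly from register $d$, with error at most $\varepsilon/2$. All dimensions and parameters are polynomially bounded, and the keys and values in Step 4 depend only on position. ∎

### B.4 Proof of Theorem 4.2

Appending an $\mathtt F$ layer with zero weights changes nothing. So assume that the last of the $m$ sublayers is $\mathtt F$. We construct $m+1$ hidden layers. Let $n=D_0N$.

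**Step 1: Rounding.** The Transformer is $s^{O(1)}$-Lipschitz on the cube. Choose $\delta=(\varepsilon/s)^{O(1)}$ so that moving each coordinate by at most $\delta$ changes the output by at most $\varepsilon/3$.

Let $K$ be an integer, chosen below. For $\theta\in\{0,\dots,K-1\}$, call the points of $\delta(\theta/K+\mathbb Z)\cap(-1,1]$ *breakpoints*. Round each coordinate down to a breakpoint or to $-1$, and let $\Omega$ be the set of rounded inputs.

Let $\mathcal C_0$ consist of the constants and the products of at most two tests $[x_a\ge u]$, where $x_a$ is a coordinate and $u$ is a breakpoint. A rounded coordinate is an affine combination of these tests. Hence, with $s$ enlarged to $(s/\varepsilon)^{O(1)}$, all observables of the embedded rounded input belong to $\operatorname{Lin}(\mathcal C_0)$.

**Step 2: A circuit for each shift.** Suppose the number of heads is bounded. The embedded state has level $1$ by Lemma E.2(b). By Lemma B.2, each sublayer raises the level by one, and the final $\mathtt F$ puts the output in $\mathcal N_m$.

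For any number of heads, Lemma E.4(a) gives instead a sum of circuits with $m$ $\mathsf{MAJ}$ levels. Every $\mathsf{AND}$ level lies between two of them, so Lemma E.5 removes it.

In either case we obtain a $\mathsf{MAJ}^m\circ\mathcal C_0$-sum within $\varepsilon/3$ of the Transformer on $\Omega$. Its size is at most a number $s'$ of the order claimed in the theorem, independent of $\theta$ and $K$. We take $s'$ to bound the Transformer's output too.

**Step 3: Continuous gates.** Replace $[x_a\ge u]$ by the ramp rising from $0$ at $u-\delta/K$ to $1$ at $u$. Each base function becomes an $O(K/\delta)$-Lipschitz function of at most two coordinates.

One hidden ReLU layer of size $(Ks'/\delta)^{O(1)}$ approximates such a function within $1/(3s')$. To see this, extend it periodically by reflection. Jackson's theorem gives a trigonometric polynomial of degree $O(Ks'/\delta)$ within half this error, and its coefficients are $O(1)$. Each term is a sine or cosine of a linear form, which we interpolate piecewise linearly.

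Replace every gate $[z\ge0]$ by $\sigma_R(3z+2)-\sigma_R(3z+1)$. This function takes values in $[0,1]$ and tolerates an error of $1/3$ in an integer $z$. We obtain a network with $m+1$ hidden layers whose output is always bounded by $s'$. It equals the sum from Step 2 unless some coordinate lies strictly inside a ramp.

**Step 4: Averaging.** The open ramps of different shifts are disjoint, so each input is bad for at most $n$ shifts. Average the $K$ networks, with $K=\lceil6ns'/\varepsilon\rceil$. The error is at most $2\varepsilon/3+2ns'/K\le\varepsilon$. ∎

## C PROOF OF SECTION 5

We use two conversions between sums and languages.

First, suppose $f\in\operatorname{Lin}(\mathcal C)$ and $|f|\ge1$ everywhere. Approximate $f$ within $1/4$ by a sum with $n$ terms, round its coefficients to multiples of $1/(4n)$, and clear denominators. This gives a $\mathsf{MAJ}\circ\mathcal C$ circuit of size $s^{O(1)}$ for $[f>0]$.

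Second, if a circuit has top gate $[z\ge0]$, then any approximation of $4z+2$ within $1/2$ recognizes its language.

### C.1 Proof of Theorem 5.1

The type is admissible and has non-linear depth $L+k$. By Appendix B.2, the output lies in $\mathcal N_{L+k}$, so the language lies in $\mathsf{TC}^0_{L+k+1}$. Conversely, for a circuit of depth $L+k+1$ with top gate $[z\ge 0]$, the function $4z+2$ is a $\mathsf{MAJ}^{L+k}\circ\mathcal C_0$-sum. Appendix B.3 approximates it with one head per layer. ∎

### C.2 Proof of Corollary 5.2

Part (1) follows from Theorem 5.1 and the construction in Appendix B.3, since an attention layer with input-independent keys and values acts on each token separately. Part (2) is immediate from Theorem 5.1.

For (3) and (4), it remains to recall why $\mathsf{TC}^0_{d+1}=\mathsf{TC}^0_d$ implies $\mathsf{TC}^0=\mathsf{TC}^0_d$ when $d\ge2$. Take a polynomial-size family of depth $d+2$. For each length, choose the input of the top gate whose function needs the largest depth-$d$ circuit. These functions form a language in $\mathsf{TC}^0_{d+1}=\mathsf{TC}^0_d$, so this largest size is polynomial. Replacing all inputs of the top gate gives $\mathsf{TC}^0_{d+2}=\mathsf{TC}^0_{d+1}$, and we iterate. ∎

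### C.3 Proof of Theorem 5.3

**Step 1: Upper bounds.** By Lemmas E.4(b) and E.2, the observables after the first block lie in $\operatorname{Lin}(\mathsf{MAJ}\circ\mathsf{AND}\circ\mathcal C_0)$. By Lemma E.4(a), each further block adds $\mathsf{MAJ}\circ\mathsf{AND}\circ\mathsf{MAJ}$. Adding the output gate gives

$$
\mathsf{MAJ}\circ(\mathsf{MAJ}\circ\mathsf{AND}\circ\mathsf{MAJ})^{L-1}\circ\mathsf{MAJ}\circ\mathsf{AND}=(\mathsf{MAJ}\circ\mathsf{MAJ}\circ\mathsf{AND})^L,
$$

with size $s^{O(1)}$. If we apply Lemma E.5 before adding the output gate, we get a $\mathsf{MAJ}^{2L}\circ\mathsf{AND}$ circuit of size $\exp(O(\log^3s))$.

**Step 2: One head computes an $\mathsf{AND}$ gate.** Use position codes, symbol codes and registers as in Appendix B.3. Call the last bias token the *sink*. In the head for a given gate, the sink has score $0$ and writes $1$ into that gate's coordinate. All other values are zero.

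We arrange that every other score is at most $-\beta$ if the gate is true, and that some score is at least $\beta$ if it is false. The head then computes the gate within $Te^{-\beta}$.

- A bottom gate has the form $\bigwedge_j[w_j\in\Gamma_j]$. Give score $\beta$ to input tokens with $w_j\notin\Gamma_j$, and $-\beta$ to all remaining non-sink tokens. These scores are linear in the codes.
- A later gate has the form $\bigwedge_{g\in G}[z_g\ge0]$, where each $z_g$ is affine in the previous register. Provide one bias token for each $g$, with score $-\beta(2z_g+1)$. The remaining non-sink tokens get score $-\beta$.

**Step 3: Assembly.** Each feed-forward layer computes the next $\mathsf{MAJ}$ level using $\sigma_R(z+1)-\sigma_R(z)$. The errors satisfy (2), so $\beta=O(\log s)$ suffices. The readout approximates $4z+2$ for the top gate $[z\ge0]$. This proves (a).

A $\mathsf{MAJ}^{2L}\circ\mathsf{AND}$ circuit is the case in which every later $\mathsf{AND}$ gate has a single input $g$. We may then give all $N$ input tokens the score $-\beta(2z_g+1)$, so the sink is the only bias token. This proves (b). ∎

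## D PROOF OF SECTION 6

*Proof of Theorem 6.1.* We use two published bounds.

- Every $\mathsf{MAJ}\circ\mathsf{MAJ}$ circuit for $\mathrm{IP}$ has size $2^{\Omega(N)}$ (Hajnal et al., 1993).
- Every $\mathsf{MAJ}\circ\mathsf{MAJ}\circ\mathsf{AND}$ circuit for $\mathrm{RW}$ has size $n^{\Omega(\log n)}$ (Razborov & Wigderson, 1993).

Consider a one-block Transformer of size $s$. By Appendix C.1, it gives a circuit of the first kind and size $s^{O(1)}$ if it has boundedly many heads or fixed patterns. By Appendix C.3, it gives one of the second kind and size $s^{O(1)}$ for any number of heads. Both lower bounds follow.

By Lemma E.1, a symmetric Boolean function of some gates is an integer combination of $\mathsf{MAJ}$ gates on them. Hence $\mathrm{IP}$ has polynomial-size $\mathsf{MAJ}\circ\mathsf{MAJ}\circ\mathsf{AND}$ circuits. Both functions have at most three levels of symmetric gates, so both lie in $\mathsf{TC}^0_4$. Theorems 5.3(a) and 5.1 give the upper bounds. ∎

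## E SUPPORTING LEMMAS

**Lemma E.1** (Merging; see Beigel, 1994). *Let $z_1,\dots,z_k$ be integer affine combinations of Boolean gates, each with absolute coefficient sum at most an integer $B$. Any function $\Psi(z_1,\dots,z_k)$ is a linear combination of $2(2B+1)^k$ $\mathsf{MAJ}$ gates on those gates. The coefficients are values of $\pm\Psi$, and each new gate has absolute coefficient sum at most $(2B+1)^k$.*

*Proof.* The integer $z=\sum_r(2B+1)^{r-1}z_r$ determines $(z_1,\dots,z_k)$. So $\Psi=\psi(z)$ for some $\psi$, and

$$\psi(z)=\sum_{|a|<(2B+1)^k/2}\psi(a)\big([z\ge a]-[z\ge a+1]\big).\qquad∎$$

**Lemma E.2** (Closure).

*(a) $\operatorname{Lin}(\mathcal C)$ is closed under sums of $s^{O(1)}$ terms with coefficients bounded by $s^{O(1)}$. It is contained in $\operatorname{Lin}(\mathsf{MAJ}\circ\mathcal C)$ and in $\operatorname{Lin}(\mathsf{AND}\circ\mathcal C)$.*

*(b) If $\Phi$ is tame and $f_1,\dots,f_k\in\operatorname{Lin}(\mathcal C)$, then $\Phi(f_1,\dots,f_k)\in\operatorname{Lin}(\mathsf{MAJ}\circ\mathcal C)$.*

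*(c) $\operatorname{Lin}(\mathsf{MAJ}\circ\mathcal C)$ and $\operatorname{Lin}(\mathsf{AND}\circ\mathcal C)$ are each closed under products of two functions.*

*Proof.* In each part, first approximate the given functions within $\eta=\varepsilon/s^{O(1)}$. Part (a) follows by adding the approximants and by using gates with one input.

For (b), round the coefficients to multiples of $1/Q$, with $Q=(s/\eta)^{O(1)}$. Then $|f_r-z_r/Q|\le2\eta$ for integer combinations $z_r$. The function $\Phi(z_1/Q,\dots,z_k/Q)$ is within $s^{O(1)}\eta$ of the target, and Lemma E.1 applies to it.

For (c), multiply the two approximants and expand, with error $s^{O(1)}\eta$. A product of two $\mathsf{AND}$ gates is an $\mathsf{AND}$ gate. A product of two $\mathsf{MAJ}$ gates is covered by Lemma E.1 with $k=2$. ∎

**Lemma E.3** (cf. Maass et al., 1991). *Fix $d$. On $\Sigma^N$, a ReLU network with $d$ hidden layers and size at most $s$ computes a function in $\mathcal N_d$. Conversely, a $\mathsf{MAJ}^d\circ\mathcal C_0$-sum of size $s'$ is computed by a ReLU network with $d$ hidden layers and size $O(s'+N|\Sigma|)$.*

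*Proof.* By induction and Lemma E.2(a,b), the neurons of layer $\ell$ lie in $\mathcal N_\ell$. For the converse, $[z\ge0]=\sigma_R(z+1)-\sigma_R(z)$ for every integer $z$. ∎

**Lemma E.4** (Any number of heads).

*(a) If the observables of $X$ lie in $\operatorname{Lin}(\mathcal C)$, then those of $\mathtt F(X)$ lie in $\operatorname{Lin}(\mathsf{MAJ}\circ\mathcal C)$, and those of $\mathtt A(X)$ lie in $\operatorname{Lin}(\mathsf{AND}\circ\mathsf{MAJ}\circ\mathcal C)$.*

*(b) If $X$ is an embedded word, then the observables of $\mathtt A(X)$ lie in $\operatorname{Lin}(\mathsf{AND}\circ\mathcal C_0)$.*

*Proof.* The claim about $\mathtt F$ follows from Lemma E.2. For $\mathtt A$, Lemma E.2(a,c) reduces both claims to placing each attention weight in the stated class.

Fix a head, a query $i$ and an unmasked key $j$. For independent standard Gumbel variables $\gamma_k$, the Gumbel-max identity says that

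$$\sigma_S(\xi)_j=\Pr\big(\xi_j+\gamma_j\ge\xi_k+\gamma_k\text{ for all unmasked }k\big).$$

By Hoeffding's inequality and a union bound over $\Omega$, there are $O(\varepsilon^{-2}\log(2|\Omega|))$ fixed samples of $\gamma$ whose empirical frequency is within $\varepsilon$ of this probability on every input. It remains to express the event for one sample.

For (a), replace the scores before sampling by approximations $z_k/Q$, as in Lemma E.2(b). This changes the weight by $O(\varepsilon)$. The event becomes

$$\bigwedge_k\big[z_j-z_k\ge\lceil Q(\gamma_k-\gamma_j)\rceil\big].$$

A comparison whose threshold is outside the range of $z_j-z_k$ is constant. So this is an $\mathsf{AND}\circ\mathsf{MAJ}\circ\mathcal C$ circuit of polynomial size.

For (b), split the event into at most $|\Sigma|^2$ disjoint cases according to the symbols at positions $i$ and $j$. In each case, the $k$-th comparison depends only on the symbol at position $k$. Each case is therefore an $\mathsf{AND}$ of tests from $\mathcal C_0$. ∎

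**Lemma E.5** (Removing inner $\mathsf{AND}$ levels). *Let $f$ be a sum of size at most $s$, of a fixed shape whose top level is $\mathsf{MAJ}$. Delete from the shape every $\mathsf{AND}$ level lying directly between two $\mathsf{MAJ}$ levels. Then $f$ is uniformly within $\varepsilon$ of a sum of the new shape and size $\exp(O(\log^3(s/\varepsilon)))$.*

*Proof.* We use the probabilistic polynomial of Aspnes et al. (1994). For a gate $y_1\wedge\dots\wedge y_n$ that is to be deleted, put

$$
P(y)=\prod_{r=1}^{R}\ \prod_{k=0}^{\lfloor\log_2(4n)\rfloor}\Big(1-\sum_{j\in S_{r,k}}(1-y_j)\Big),
$$

where each $S_{r,k}$ contains each index independently with probability $2^{-k}$.

If all $y_j=1$, then $P=1$. Otherwise let $v\ge1$ be the number of zeros, and choose $p=2^{-k}$ with $1/4<vp\le1/2$. The corresponding factor vanishes with probability $vp(1-p)^{v-1}\ge1/8$. So $R=O(\log(s/\varepsilon))$ makes the error probability at most $\varepsilon/(2s^2)$ on each input.

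The polynomial has degree at most $\Delta=O(\log^2(s/\varepsilon))$ and expands into at most $(2s+1)^\Delta$ signed monomials. Each monomial is a product of at most $\Delta$ $\mathsf{MAJ}$ gates. By Lemma E.1, $P$ is therefore an integer combination, of size $s^{O(\Delta)}$, of $\mathsf{MAJ}$ gates on the same level as the $y_j$.

Form all these combinations from the original circuit. Then substitute each for its $\mathsf{AND}$ gate in every $\mathsf{MAJ}$ gate, old or new, that reads it. The result is a random sum $\tilde f$ of the required shape and size $s^{O(\Delta)}$, with the same top coefficients as $f$.

Fix an input. With probability at least $1-\varepsilon/(2s)$, every polynomial is correct on the true inputs of its gate. In that event $\tilde f=f$, by induction up the levels. The top gates remain Boolean, so $|\tilde f-f|\le s$ always. Hence $|\mathbb E\tilde f-f|\le\varepsilon/2$.

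By Hoeffding's inequality and a union bound, some average of $O(s^2\varepsilon^{-2}\log(2|\Omega|))$ samples of $\tilde f$ is within $\varepsilon$ of $f$ on all of $\Omega$. ∎
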